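# Selective risk control under dependence with the power guarantee of Benjamini–Hochberg

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benjamini–Hochberg (BH) procedure has a power guarantee that holds under any dependence, but its false discovery rate (FDR) guarantee can fail even for Gaussian tests. In this article, we show that both guarantees are available, with unchanged constants, when the dependence is known. The procedure iterates a conditional version of the Benjamini–Yekutieli post-selection adjustment, and it controls the FDR at level $q$ in finite samples. Among any $s$ non-null hypotheses out of $m$, and for every $\gamma\in(0,1)$, the expected number it misses is at most $1/(1-\gamma)$ times the expected number with p-values above $\gamma qs/m$. No restriction is placed on the strength or sign of the dependence. The result covers z-tests with any correlation matrix, t-tests of arbitrary contrasts in linear models, and general exponential families. It extends to other selection losses, including FDR curves. The main tool is an inequality showing that the step-up property of BH survives in expectation.

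*Keywords:* multiple testing, false discovery rate, dependence, conditional calibration, fixed-point iteration, oracle inequality

## 1 Introduction

A procedure that selects among $m$ hypotheses faces two demands.

> **Validity:** On average, only a small fraction of the selections should be false.
>
> **Power:** When many signals are present, the threshold should relax accordingly, although their number is unknown.

For independent tests, the procedure of Benjamini and Hochberg (1995) meets both. Under dependence, BH remains powerful but loses validity. Dobriban (2026) showed that it can exceed its nominal level $q$ for two-sided Gaussian tests, and Lei (2026) showed that the ratio of its FDR to $q$ is unbounded. Dividing $q$ by $H_m=\sum_{k\le m}1/k$ restores validity (Benjamini and Yekutieli, 2001) at the expense of power.

Gao, Hu and Zhao (2024) observed that BH arises from repeating the post-selection adjustment of Benjamini and Yekutieli (2005), or BY, until the selected set stops shrinking. Their general risk bounds need either independent tasks or the factor $H_m$, and they asked for procedures that accommodate general losses and dependence. We show that if each adjustment is computed conditionally, in the manner of Fithian and Lei (2022), then the limit is valid and keeps the power guarantee of BH. We begin by describing that guarantee.

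### 1.1 The step-up inequality

Given p-values $P_1,\dots,P_m$ and $q\in(0,1)$, let $N(r)=\#\{j:P_j\le qr/m\}$. BH finds the largest integer $R\ge0$ with $N(R)\ge R$ and selects $\mathcal S=\{j:P_j\le qR/m\}$. The maximality of $R$ has the following elementary consequences.

**Proposition 1.** *For every $r>0$, the BH selection satisfies*
$$\#\{j\notin\mathcal S:P_j\le qr/m\}\le (r-|\mathcal S|)_+ .\tag{1}$$
*Consequently, for every $G\subseteq[m]=\{1,\dots,m\}$ and $\gamma\in(0,1)$, and under any joint distribution,*
$$\mathbb E|G\setminus\mathcal S|\le\frac1{1-\gamma}\sum_{j\in G}\mathbb P\Big(P_j>\frac{\gamma q|G|}{m}\Big).\tag{2}$$
*For BH, the factor $1/(1-\gamma)$ cannot be lowered uniformly in $|G|$.*

Think of $G$ as the set of signals. An oracle who knew $|G|$ could use the threshold $q|G|/m$ and expect at most $q|G|$ false selections. Inequality (2) says that BH tracks this oracle.

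A procedure that must be valid under *unknown* dependence cannot do the same.

**Proposition 2.** *Suppose a procedure based on the p-values controls the FDR at level $q$ under every joint distribution with uniform null marginals. Fix $\gamma\in(0,1)$. Suppose that, for every $G$, the procedure satisfies (2) with some finite factor in place of $1/(1-\gamma)$ whenever the p-values are independent, have nonincreasing densities, and are uniform outside $G$. Then $\gamma\le1/H_m$.*

Our main result is that knowledge of the dependence removes this obstruction. In the Gaussian case it reads as follows.

> *Let $X\sim\mathcal N(\theta,\Sigma)$, where $\Sigma$ is any known correlation matrix, and consider the null hypotheses $\theta_j\le0$. There is a deterministic procedure, depending only on $\Sigma$ and $q$, which for every $\theta$ has $\mathrm{FDR}\le q$ and satisfies (2) for all $G\subseteq\{j:\theta_j\ge0\}$ and all $\gamma\in(0,1)$.*

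For example, let $q=0.1$ and suppose that $5\%$ of the means equal $4$. Taking $\gamma=1/3$ shows that the procedure finds at least $78\%$ of these signals on average, for every $m$ and every $\Sigma$. The power of BH at level $q/H_m$ tends to zero as $m$ grows.

### 1.2 Related work, contributions, and organization

The closest work is that of Fithian and Lei (2022). They introduced *conditional calibration*, which bounds the FDR contribution of each hypothesis given a statistic that removes the nuisance parameters. They also proposed refining the calibration recursively. Their procedures dominate BH under a form of positive dependence, and one of them dominates BH at level $q/H_m$ in general. Lee and Ren (2024) developed the idea for e-values. Our algorithm is a version of the Fithian–Lei recursion, run downward as in Gao, Hu and Zhao (2024). Its validity follows from the conditional calibration argument. The new part is the power theory.

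Other approaches give weaker conclusions on this question. For Gaussian tests, Wei (2026) bounds the FDR of BH by $u\{1+\log(1/u)\}$, where $u=eq<1$ in the two-sided case. This does not require $\Sigma$ to be known, and it yields (2) after the level is reduced. The reduction is by a factor of about 16 for a target FDR of $0.05$, and by Lei (2026) no fixed factor works for all targets. Asymptotic analyses of BH, such as Storey, Taylor and Siegmund (2004), assume weak dependence. Fixed-design knockoffs (Barber and Candès, 2015) are valid in finite samples but can be powerless in designs where Bonferroni succeeds (Li and Fithian, 2021). We know of no earlier procedure proved to have both finite-sample FDR control and (2) for all Gaussian correlation matrices.

We make the following contributions.

1. We prove that the step-up inequality (1) holds in expectation for the calibrated iteration (Theorem 2). The only structural requirement is a conditional monotone likelihood ratio.
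2. We deduce the oracle inequality (2) for the FDR and for general selection losses (Theorem 3). For sparse Gaussian signals and small $q$, the power is nearly the best that conditional calibration allows, for each correlation matrix.
3. We show that logarithmically many rounds nearly suffice. One round retains almost all BH discoveries when their number is asymptotically deterministic and few of them have the wrong sign.

Section 2 gives the model and the algorithm, Section 3 the power theory, and Section 4 the results on early stopping. Section 5 discusses limitations. The main proofs appear in the text, and the others are in the Supplementary Materials.

## 2 A constructive approach under dependence

### 2.1 The model and the selective risk

We observe $Y\sim\mathbb P_\eta$ with $\eta$ unknown. Task $j\in[m]$ concerns a parameter $\theta_j=\theta_j(\eta)\in\Theta_j\subseteq\mathbb R$. The following assumption is in force from now on.

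**Assumption 1.** For each $j$ there are a real statistic $X_j$ and a statistic $W_j$ with these properties.

(i) The conditional law of $Y$ given $(X_j,W_j)$ is a known Markov kernel that does not depend on $\eta$.

(ii) Given $W_j=w$, the statistic $X_j$ has a known Lebesgue density $f_j(x\mid w;\theta_j)$. It is measurable in $(x,w)$ and continuous in $L^1(dx)$ as a function of $\theta_j$.

(iii) The likelihood ratio is monotone: for $\vartheta\le\vartheta'$ and $x\le x'$,
$$f_j(x\mid w;\vartheta')\,f_j(x'\mid w;\vartheta)\le f_j(x\mid w;\vartheta)\,f_j(x'\mid w;\vartheta').\tag{3}$$

This assumption concerns one task at a time. It does not limit how the other statistics respond to $X_j$.

Selecting task $j$ incurs a loss $\ell_j(\theta_j)$, where $\ell_j$ is bounded and nonnegative. For a selection rule $\mathcal S=\mathcal S(Y)$ with indicators $S_j=1_{\{j\in\mathcal S\}}$, the *selective risk* is
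$$\mathrm{Risk}(\mathcal S)=\mathbb E\left[\frac{\sum_j S_j\,\ell_j(\theta_j)}{1\vee|\mathcal S|}\right].$$
The p-value associated with the loss is $P_j=p_j(X_j,W_j)$, where
$$p_j(x,w)=\sup_{\vartheta\in\Theta_j}\ \ell_j(\vartheta)\int_x^\infty f_j(y\mid w;\vartheta)\,dy.\tag{4}$$
Our power results concern the tasks in
$$\mathcal A=\{j:\theta_j\ge\vartheta\text{ for every }\vartheta\text{ with }\ell_j(\vartheta)>0\}.$$

The main case is the *FDR loss* $\ell_j(\vartheta)=1_{\{\vartheta\le0\}}$, with $0\in\Theta_j$. The risk is then the FDR. By (3), $P_j$ is the usual conditional p-value at $\theta_j=0$, and $\mathcal A=\{j:\theta_j\ge0\}$ contains every non-null task.

### 2.2 The iteration and its risk

After a set $\mathcal S$ has been selected, BY compares $P_j/|\mathcal S|$ with $q/m$. Under dependence, $|\mathcal S|$ varies with $X_j$, so we move the factor $1/|\mathcal S|$ inside the integral in (4).

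> **Algorithm 1 (Conditional BY iteration).**
>
> **Input:** a level $q>0$, the losses $\ell_j$, and a first selection rule $\mathcal S^1$.
>
> For $t=1,2,\dots$, let $R_j^t=|\mathcal S^t\cup\{j\}|$ and define
> $$\rho_j^t(x,w)=\mathbb E\big[S_j^1/R_j^t\ \big|\ X_j=x,\ W_j=w\big],$$
> $$Q_j^t(x,w)=\sup_{\vartheta\in\Theta_j}\ \ell_j(\vartheta)\int_x^\infty\rho_j^t(y,w)\,f_j(y\mid w;\vartheta)\,dy,$$
> $$\mathcal S^{t+1}=\{j\in\mathcal S^1:Q_j^t(X_j,W_j)\le q/m\}.$$
>
> **Output:** $\mathcal S^\infty=\bigcap_t\mathcal S^t$.

The conditional expectation uses the kernel in (i), so the algorithm does not involve $\eta$. The suprema are measurable, because by (ii) they can be restricted to a countable dense subset of the graph of $\ell_j$. Each $\mathcal S^t$ is a rule on the whole sample space. In particular, two consecutive selections may agree at the observed data before the limit is reached.

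**Theorem 1.** *The selections $\mathcal S^t$ decrease in $t$. For every $\eta$ and $t$,*
$$\mathbb E\left[\frac{\sum_jS_j^{t+1}\ell_j(\theta_j)}{1\vee|\mathcal S^t|}\right]\le q.\tag{5}$$
*Consequently, $\mathrm{Risk}(\mathcal S^\infty)\le q$.*

*Proof.* Clearly $\mathcal S^2\subseteq\mathcal S^1$. If $\mathcal S^{t+1}\subseteq\mathcal S^t$ everywhere, then $\rho_j^{t+1}\ge\rho_j^t$ and $Q_j^{t+1}\ge Q_j^t$, so $\mathcal S^{t+2}\subseteq\mathcal S^{t+1}$.

Fix $j$ and $w$. Since $Q_j^t$ is nonincreasing in $x$, the set $U=\{x:Q_j^t(x,w)\le q/m\}$ is an upper set. Taking $\vartheta=\theta_j$ in the definition of $Q_j^t$ and letting $x$ decrease to $\inf U$ gives
$$\ell_j(\theta_j)\,\mathbb E\big[S_j^{t+1}/R_j^t\mid W_j=w\big]=\ell_j(\theta_j)\int_U\rho_j^t(x,w)f_j(x\mid w;\theta_j)\,dx\le q/m.$$
This is trivial if $U$ is empty. When $S_j^{t+1}=1$ we have $R_j^t=|\mathcal S^t|$, so averaging over $w$ and summing over $j$ proves (5). At each data point the sequence $\mathcal S^t$ is eventually constant, and bounded convergence gives the last claim. ∎

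### 2.3 Examples

**Example 1 (Independent tasks).** Let $Y=(X_1,\dots,X_m)$ have independent coordinates, and take $W_j=X_{-j}$ and $\mathcal S^1=[m]$. By induction, increasing $X_j$ for $j\in\mathcal S^t$ leaves $\mathcal S^1,\dots,\mathcal S^t$ unchanged. Hence $Q_j^t(X_j,W_j)=P_j/|\mathcal S^t|$ for such $j$. Algorithm 1 is then the iteration of Gao, Hu and Zhao (2024), and its output is BH.

**Example 2 (Correlated z-tests).** Let $Y=X\sim\mathcal N(\theta,\Sigma)$ with a known, possibly singular, correlation matrix. The residual $W_j=X-\Sigma_{\cdot j}X_j$ is independent of $X_j$, and $(X_j,W_j)$ determines $X$. Assumption 1 holds. The FDR loss gives $P_j=\bar\Phi(X_j)$, where $\bar\Phi=1-\Phi$ is the normal upper tail.

**Example 3 (Exponential families).** Let $Y\in\mathbb R^d$ have density proportional to $h(y)e^{\eta^\top y}$, with $\eta$ in an open set. Let $\theta_j=a_j^\top\eta$ for arbitrary unit vectors $a_j$. Take $X_j=a_j^\top Y$ and $W_j=Y-X_ja_j$. The conditional density of $X_j$ is proportional to $h(w+xa_j)e^{\theta_jx}$, so Assumption 1 holds.

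The FDR loss gives the classical conditional p-values (Lehmann and Romano, 2005, Chapters 4–5). These include t-tests of any contrasts in a Gaussian linear model with unknown variance, such as all pairwise comparisons. They also include partial correlation tests in Gaussian graphical models with more observations than variables. For tests of the coordinates of $\eta$ with integer-valued $Y$, augment the data by independent uniform variables $V_j$ on $(0,1)$ and take $X_j=Y_j+V_j$ and $W_j=Y_{-j}$.

**Example 4 (Two-sided tests).** Represent each parameter by two tasks, one for each sign. With the FDR loss, the risk is the directional FDR. For $q<1/2$, BH on these one-sided p-values is the usual two-sided BH procedure. Starting from $\mathcal S^1=[m]$ gives $\mathcal S^2=\{j:P_j\le q\}$, so at most one sign is reported for each parameter.

**Example 5 (FDR curves).** Let $\mathrm{FDP}(c)$ be the fraction of selected tasks with $\theta_j\le c$. Let $q(c)$, $c\in\mathcal I\subseteq\bigcap_j\Theta_j$, be a target curve bounded away from zero. Run Algorithm 1 at level $1$ with $\ell_j(\vartheta)=\sup_{c\in\mathcal I}1_{\{\vartheta\le c\}}/q(c)$. Theorem 1 gives
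$$\mathbb E\sup_{c\in\mathcal I}\ \mathrm{FDP}(c)/q(c)\le1.$$
Up to a sign convention, (4) is the adjusted p-value that Gao, Hu and Zhao (2024) use for independent tasks.

## 3 Power under arbitrary known dependence

Theorem 1 leaves open the possibility that the iteration collapses. Removing one task shrinks the denominators of the others, which can cause further removals. Moreover, a task can be removed because of what would happen at values of $X_j$ far from the observed one.

The key observation is that those values are always *larger* than the observed one. By (3), they carry even more relative weight under the true parameter than under the null. Removals can therefore be charged to outcomes with few selections under the true distribution.

### 3.1 The step-up inequality in expectation

We first treat one task and one value of its conditioning statistic.

**Lemma 1.** *Let $(f_\vartheta)$ be densities satisfying (3), let $\ell\ge0$, let $\rho:\mathbb R\to[0,1]$ be measurable, and let $\alpha,r>0$. Define*
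$$p(x)=\sup_\vartheta\ell(\vartheta)\int_x^\infty f_\vartheta,\qquad Q(x)=\sup_\vartheta\ell(\vartheta)\int_x^\infty\rho f_\vartheta .$$
*If $\theta\ge\vartheta$ whenever $\ell(\vartheta)>0$, then*
$$\int_{\{p\le\alpha r,\ Q>\alpha\}}f_\theta\ \le\ \int_{\{Q\le\alpha\}}(r\rho-1)_+\,f_\theta .$$

*Proof.* Both $p$ and $Q$ are nonincreasing, so $I=\{p\le\alpha r,\ Q>\alpha\}$ is an interval. We may assume it has positive length. Take $b<c$ in $I$. Since $Q(c)>\alpha$ and $p(b)\le\alpha r$, some $\vartheta$ satisfies
$$r\,\ell(\vartheta)\int_c^\infty\rho f_\vartheta>\alpha r\ge\ell(\vartheta)\int_b^\infty f_\vartheta .\tag{6}$$
In particular $\ell(\vartheta)>0$, so $\vartheta\le\theta$. For $v\in\{\vartheta,\theta\}$, write
$$A_v=\int_c^\infty(r\rho-1)_+f_v,\qquad B_v=\int_b^cf_v .$$
Dividing (6) by $\ell(\vartheta)$ and subtracting $\int_c^\infty f_\vartheta$ from both sides gives $A_\vartheta>B_\vartheta$.

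Now multiply $f_\theta(x)f_\vartheta(x')\le f_\vartheta(x)f_\theta(x')$ by $(r\rho(x')-1)_+$, and integrate over $x\in(b,c)$ and $x'>c$. This gives $B_\theta A_\vartheta\le B_\vartheta A_\theta$. Since $A_\vartheta>B_\vartheta\ge0$, we obtain $B_\theta\le A_\theta$.

Finally, let $b\downarrow\inf I$ and $c\uparrow\sup I$. Every $x>\sup I$ has $p(x)\le\alpha r$ and lies outside $I$, so it has $Q(x)\le\alpha$. The claim follows. ∎

**Theorem 2 (Step-up inequality).** *For every $\eta$, every first selection rule, every $r>0$ and every $t\in\{1,2,\dots,\infty\}$,*
$$\mathbb E\,\#\big\{j\in\mathcal A\cap(\mathcal S^1\setminus\mathcal S^{t+1}):P_j\le qr/m\big\}\ \le\ \mathbb E\,(r-|\mathcal S^t|)_+ .\tag{7}$$

*Proof.* Let $t$ be finite and $j\in\mathcal A$. The conditional Jensen inequality gives
$$\big(r\rho_j^t(X_j,W_j)-1\big)_+\le\mathbb E\big[S_j^1\,(r/R_j^t-1)_+\mid X_j,W_j\big].$$
Apply Lemma 1 with $\alpha=q/m$ at each value of $W_j$, and average over $W_j$. We obtain
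$$\mathbb P\big(P_j\le qr/m,\ Q_j^t(X_j,W_j)>q/m\big)\le\mathbb E\big[S_j^{t+1}(r/R_j^t-1)_+\big].$$
The sum of the left sides over $j\in\mathcal A$ is at least the left side of (7). On the right, $S_j^{t+1}=1$ implies $R_j^t=|\mathcal S^t|$, and so
$$\sum_{j=1}^mS_j^{t+1}(r/R_j^t-1)_+=\frac{|\mathcal S^{t+1}|}{1\vee|\mathcal S^t|}\,(r-|\mathcal S^t|)_+\le(r-|\mathcal S^t|)_+ .$$
The case $t=\infty$ follows by bounded convergence. ∎

### 3.2 From the step-up inequality to the oracle inequality

For $t=\infty$, the same selection appears on both sides of (7). The right side can then be bounded in terms of the missed tasks themselves, which gives our main result.

**Theorem 3 (Validity with the power guarantee of BH).** *Let $\mathcal S=\mathcal S^\infty$ be the output of Algorithm 1 with $\mathcal S^1=[m]$. For every $\eta$, we have $\mathrm{Risk}(\mathcal S)\le q$, and the following statements hold.*

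*(a) For every $G\subseteq\mathcal A$ and $\gamma\in(0,1)$,*
$$\mathbb E|G\setminus\mathcal S|\le\frac1{1-\gamma}\sum_{j\in G}\mathbb P\Big(P_j>\frac{\gamma q|G|}m\Big).$$

*(b) For $r,\delta>0$, let $\mathcal N_r=\{j\in\mathcal A:P_j\le qr/m\}$. Then*
$$\mathbb E|\mathcal N_r\setminus\mathcal S|\le\Big(1+\frac1\delta\Big)\,r\ \mathbb P\big(|\mathcal N_r|<(1+\delta)r\big).$$

*Proof.* The risk bound is Theorem 1. Theorem 2 gives $\mathbb E|\mathcal N_r\setminus\mathcal S|\le\mathbb E(r-|\mathcal S|)_+$ for all $r>0$.

For (a), we may assume $s=|G|\ge1$. Let $M=|G\setminus\mathcal S|$ and $r=\gamma s$. Since $|\mathcal S|\ge s-M$ and $M\le s$,
$$(r-|\mathcal S|)_+\le\{M-(1-\gamma)s\}_+\le\gamma M.\tag{8}$$
A missed task in $G$ either has $P_j>qr/m$ or belongs to $\mathcal N_r\setminus\mathcal S$. Hence
$$\mathbb EM\le\sum_{j\in G}\mathbb P(P_j>\gamma qs/m)+\gamma\,\mathbb EM,\tag{9}$$
which is (a).

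For (b), let $N=|\mathcal N_r|$ and $D=|\mathcal N_r\setminus\mathcal S|\le N$. On the event $N\ge(1+\delta)r$,
$$r-|\mathcal S|\le r-N+D\le D-\frac{\delta N}{1+\delta}\le\frac D{1+\delta}.$$
Off this event we use $(r-|\mathcal S|)_+\le r$. Therefore $\mathbb ED\le\mathbb ED/(1+\delta)+r\,\mathbb P(N<(1+\delta)r)$, which is (b). ∎

The bound in (a) depends only on the marginal laws of the p-values in $G$. Neither $G$ nor $\gamma$ is an input to the procedure.

Part (b) is sharper when counts concentrate. If $|\mathcal N_r|\ge(1+\delta)r$ with probability tending to one, then BH selects all of $\mathcal N_r$ with probability tending to one. Under the same condition, $\mathcal S$ misses only $o(r)$ members of $\mathcal N_r$ in expectation. No rate of concentration is needed.

### 3.3 Application: correlated z-tests

Consider Example 2 with the FDR loss. Call a possibly randomized rule $\mathcal S'$ *calibrated* if
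$$\mathbb E\big[S'_j/(1\vee|\mathcal S'|)\mid W_j\big]\le q/m\quad\text{almost surely whenever }\theta_j\le0.$$
This is the condition underlying the method of Fithian and Lei (2022). A competitor in this class may be designed with knowledge of the true means.

**Corollary 1.** *Let $\mathcal S$ be as in Theorem 3, and let $\theta$ and $\Sigma$ be arbitrary.*

*(a) Let $G=\{j:\theta_j>0\}$ have size $s\ge1$. Suppose $2qs/m<\bar\Phi(1)$, and put $z=\bar\Phi^{-1}(2qs/m)$. For every calibrated rule $\mathcal S'$,*
$$\frac{\mathbb E|\mathcal S\cap G|}s\ \ge\ \frac{\mathbb E|\mathcal S'\cap G|}s-2q-\frac{1+\log(2z)}z .$$

*(b) If $0<\delta\le1$ and $\mathbb E|\mathcal N_r|\ge(1+2\delta)r$, then*
$$\mathbb E|\mathcal N_r\setminus\mathcal S|\le6\,\|\Sigma\|_{\mathrm{op}}/\delta^3 .$$

The last term in (a) vanishes as $s/m\to0$, uniformly in the signal strengths and the correlations. The bound in (b) has no explicit dependence on $m$ or $r$.

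### 3.4 Application: confidence bounds after selection

The step-up inequality also controls the post-selection step itself. For any selection rule $\mathcal S$, let $\rho_j(x,w)=\mathbb E[S_j/(1\vee|\mathcal S|)\mid X_j=x,W_j=w]$ and define
$$L_j=\inf\Big\{\vartheta\in\Theta_j:\int_{X_j}^\infty\rho_j(y,W_j)f_j(y\mid W_j;\vartheta)\,dy>q/m\Big\},\qquad\inf\emptyset=\infty .$$

**Proposition 3.** *The intervals $[L_j,\infty)$, $j\in\mathcal S$, control the false coverage rate:*
$$\mathbb E\left[\frac{\#\{j\in\mathcal S:\theta_j<L_j\}}{1\vee|\mathcal S|}\right]\le q.$$
*Moreover, fix $c_j\in\Theta_j$ with $c_j\le\theta_j$, and let $P_j(c_j)=\int_{X_j}^\infty f_j(y\mid W_j;c_j)\,dy$. For every $r>0$,*
$$\mathbb E\,\#\{j\in\mathcal S:P_j(c_j)\le qr/m,\ L_j<c_j\}\le\mathbb E(r-|\mathcal S|)_+ .$$

Thus, if $|\mathcal S|$ is rarely much below $r$, these bounds retain nearly all of the true claims $\theta_j\ge c_j$ that the BY level $qr/m$ would support. The selection rule need not be stable.

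## 4 Stopping the iteration early

### 4.1 Method and risk control

Inequality (5) allows us to stop after finitely many rounds, at the cost of a coin toss. The toss is a form of the randomized pruning of Fithian and Lei (2022), with a single shared random number as in Jin and Candès (2023).

> **Algorithm 2 (At most $T$ rounds).** Draw $t$ uniformly from $\{1,\dots,T\}$, independently of the data. Output $\widehat{\mathcal S}=\mathcal S^{t+1}$ with probability $|\mathcal S^{t+1}|/(1\vee|\mathcal S^t|)$, and $\widehat{\mathcal S}=\emptyset$ otherwise.

**Proposition 4.** *For every $T\ge1$ and every first selection rule, $\mathrm{Risk}(\widehat{\mathcal S})\le q$. For every $G\subseteq[m]$ of size $s\ge1$,*
$$\mathbb E|G\setminus\widehat{\mathcal S}|\le\mathbb E|G\setminus\mathcal S^\infty|+\frac{s\log(em/s)}T .$$

Hence $\lceil\varepsilon^{-1}\log(em/s)\rceil$ rounds attain Theorem 3(a) up to an additive loss of $\varepsilon$ in average power.

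### 4.2 One round starting from BH

**Proposition 5.** *Consider a sequence of problems in which $\mathcal S^1$ is BH applied to (4), and take $T=1$. Suppose there are constants $r_m>0$ such that, in probability,*
$$|\mathcal S^1|/r_m\to1\quad\text{and}\quad|\mathcal S^1\setminus\mathcal A|/r_m\to0 .$$
*Then $\widehat{\mathcal S}\subseteq\mathcal S^1$ and $|\widehat{\mathcal S}|/(1\vee|\mathcal S^1|)\to1$ in probability.*

For the FDR loss, the second condition concerns only rejections with $\theta_j<0$. It is automatic when all nulls lie on the boundary. The risk is controlled whether or not the two conditions hold.

For z-tests with the FDR loss and $q<1/2$, this round has a closed form. A selected task has $X_j>0$, so the supremum defining $Q_j^1$ is attained at $\vartheta=0$. When $X_j$ varies with $W_j$ fixed, each p-value is monotone and crosses each of the $m$ BH thresholds at most once. Thus $Q_j^1$ is a weighted sum of at most $m^2+1$ normal probabilities, as in the homotopy method of Fithian and Lei (2022).

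## 5 Discussion

We have shown that, under a conditional monotone likelihood ratio, known dependence forces no weakening of the oracle inequality satisfied by BH. The same statement holds for every bounded selection loss.

Three limitations remain. First, each round of Algorithm 1 adds a level of nested integration. We have not found a polynomial-time algorithm that attains Theorem 3(a) in general. Second, the conditional laws must be known. Unknown natural parameters are allowed, as in Example 3, but testing Gaussian means under a completely unknown covariance matrix is not covered. Third, Theorem 3(b) counts only tasks in $\mathcal A$. It therefore gives no credit for wrong-signed rejections of nonzero effects, which BH also uses to relax its threshold. It would be useful to include them, and to combine the step-up inequality with an estimate of the null proportion.

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Annals of Statistics* 43, 2055–2085.

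Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* 29, 1165–1188.

Benjamini, Y. and Yekutieli, D. (2005). False discovery rate–adjusted multiple confidence intervals for selected parameters. *Journal of the American Statistical Association* 100, 71–81.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics* 50, 3091–3118.

Gao, Z., Hu, W. and Zhao, Q. (2024). A constructive approach to selective risk control. arXiv:2401.16651.

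Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal* 25, 423–430.

Jin, Y. and Candès, E. J. (2023). Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.

Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd edition. Springer.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *Journal of the Royal Statistical Society B* 66, 187–205.

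Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

# Supplementary Materials

## A Technical proofs

### A.1 Section 1

*Proof of Proposition 1.* If $N(r)\ge r$ for a real $r\ge0$, then $k=N(r)$ satisfies $N(k)\ge k$, so $R\ge N(r)\ge r$. Taking $r=R$ shows that $|\mathcal S|=N(R)=R$. It also follows that $N(r)<r$ for $r>R$. The left side of (1) is zero for $r\le R$ and equals $N(r)-R$ for $r>R$. This proves (1), and (2) follows from (8) and (9).

For sharpness, let $|G|=s$. Set $\lceil\gamma s\rceil-1$ of the p-values in $G$ equal to $\gamma qs/m$, and all other p-values equal to $1$. BH selects nothing, while $s-\lceil\gamma s\rceil+1$ members of $G$ exceed $\gamma qs/m$. The ratio $s/(s-\lceil\gamma s\rceil+1)$ tends to $1/(1-\gamma)$. ∎

*Proof of Proposition 2.* Fix a nonempty $G$. Let the p-values be independent, uniform on $[0,\gamma q|G|/m]$ in $G$, and uniform on $[0,1]$ elsewhere. The right side of (2) is zero. Hence, at Lebesgue-almost every point with $\max_{j\in G}P_j\le\gamma q|G|/m$, the procedure selects all of $G$.

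Suppose $\gamma>1/H_m$. Put $\gamma'=\min\{\gamma,1/(qH_m)\}>1/H_m$ and $a=\gamma'q/m$. We use the classical worst-case construction for the harmonic correction (see Hommel, 1983). Draw $K=k$ with probability $ma/k$ for $k\in[m]$, and $K=0$ otherwise. Given $K$, choose a uniformly random subset of size $K$. Draw its p-values independently and uniformly from $((K-1)a,Ka]$, and draw the others independently and uniformly from $(ma,1]$.

Each p-value falls in $((k-1)a,ka]$ with probability $(ma/k)(k/m)=a$, so all marginals are uniform. The joint law is absolutely continuous. By the first paragraph, the procedure almost surely makes a selection whenever $K\ge1$. Its FDR under this global null is therefore at least $\gamma'qH_m>q$, a contradiction. ∎

### A.2 Section 3

*Proof of Corollary 1(a).* Let $\beta(u)=s^{-1}\sum_{j\in G}\Phi(\theta_j-\bar\Phi^{-1}(u))$ be the average power at threshold $u$.

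For $j\in G$, the mean vector $\theta-\theta_j\Sigma_{\cdot j}$ has $j$th coordinate zero and gives $W_j$ the same law as $\theta$ does. Under this mean vector, calibration implies that the test $S_j'1_{\{|\mathcal S'|\le2s\}}$ has conditional size at most $2qs/m$ given $W_j$. By the Neyman–Pearson lemma, its power under $\theta$ is at most $\Phi(\theta_j-z)$.

A calibrated rule has FDR at most $q$, and its false discovery proportion exceeds $1/2$ when $|\mathcal S'|>2s$. Thus $\mathbb P(|\mathcal S'|>2s)\le2q$, and
$$\mathbb E|\mathcal S'\cap G|/s\le\beta(2qs/m)+2q .$$
On the other hand, (9) and $M\le s$ give
$$\mathbb E|\mathcal S\cap G|/s\ge\beta(\gamma qs/m)-\gamma .$$
The derivative of $-\log\bar\Phi(x)$ is at least $x$, so $\bar\Phi^{-1}(\gamma qs/m)-z\le\log(2/\gamma)/z$. Since $\Phi$ is 1-Lipschitz, $\beta(2qs/m)-\beta(\gamma qs/m)\le\log(2/\gamma)/z$. Taking $\gamma=1/z<1$ completes the proof. ∎

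*Proof of Corollary 1(b).* Write $\kappa=\|\Sigma\|_{\mathrm{op}}$, $N=|\mathcal N_r|$ and $n=\mathbb EN$. Expand the indicator of $j\in\mathcal N_r$ in orthonormal Hermite polynomials of $X_j-\theta_j$. Let $b_k\in\mathbb R^m$ collect the coefficients of degree $k$. Then
$$\mathrm{Var}(N)=\sum_{k\ge1}b_k^\top\Sigma^{\circ k}b_k,$$
where $\circ$ denotes the entrywise product. The matrix $\kappa I-\Sigma^{\circ k}=(\kappa I-\Sigma)\circ\Sigma^{\circ(k-1)}$ is positive semidefinite by the Schur product theorem. Hence $\mathrm{Var}(N)\le\kappa\sum_{k\ge1}\|b_k\|^2\le\kappa n$.

Since $n-(1+\delta)r\ge n\delta/(1+2\delta)$, Chebyshev's inequality gives
$$\mathbb P\big(N<(1+\delta)r\big)\le\frac{\kappa(1+2\delta)^2}{\delta^2n}\le\frac{\kappa(1+2\delta)}{\delta^2r}.$$
Theorem 3(b) now gives the bound $\kappa(1+\delta)(1+2\delta)/\delta^3\le6\kappa/\delta^3$. ∎

*Proof of Proposition 3.* If $\theta_j<L_j$, then $X_j$ lies in the upper set
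$$U=\Big\{x:\int_x^\infty\rho_j(y,W_j)f_j(y\mid W_j;\theta_j)\,dy\le q/m\Big\}.$$
As in the proof of Theorem 1, $\mathbb E[S_j1_{\{X_j\in U\}}/(1\vee|\mathcal S|)\mid W_j]\le q/m$. Averaging and summing over $j$ proves the first claim.

For the second claim, run one round of Algorithm 1 with $\mathcal S^1=\mathcal S$ and $\ell_j(\vartheta)=1_{\{\vartheta\le c_j\}}$. Then $\rho_j^1=\rho_j$, $\mathcal A=[m]$, and (4) equals $P_j(c_j)$. If $L_j<c_j$, then $Q_j^1(X_j,W_j)>q/m$, so $j\notin\mathcal S^2$. Apply Theorem 2 with $t=1$. ∎

### A.3 Section 4

*Proof of Proposition 4.* Given $t$ and the data, the expected average loss of $\widehat{\mathcal S}$ is the ratio inside the expectation in (5). This proves the risk bound.

Let $g=|G\cap\mathcal S^\infty|$, and suppose $g\ge1$. The output contains $\mathcal S^\infty$ unless the coin toss fails. Given the data, the probability of failure is
$$\frac1T\sum_{t=1}^T\Big(1-\frac{|\mathcal S^{t+1}|}{|\mathcal S^t|}\Big)\le\frac1T\sum_{t=1}^T\log\frac{|\mathcal S^t|}{|\mathcal S^{t+1}|}\le\frac{\log(m/g)}T .$$
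The expected number of additional misses is therefore at most $g\log(m/g)/T$. This is at most $s\log(em/s)/T$, because $x\log(em/x)$ is increasing on $(0,m]$. If $g=0$, there are no additional misses. ∎

*Proof of Proposition 5.* Fix $\varepsilon>0$ and put $r=(1+\varepsilon)r_m$. Let $D$ be the count on the left side of (7) with $t=1$. Theorem 2 and bounded convergence give
$$\mathbb ED/r_m\le\mathbb E\big(1+\varepsilon-|\mathcal S^1|/r_m\big)_+\to\varepsilon .$$
With probability tending to one, $|\mathcal S^1|\le r$. On that event every $j\in\mathcal S^1$ has $P_j\le qr/m$, so $|\mathcal S^1\setminus\mathcal S^2|\le D+|\mathcal S^1\setminus\mathcal A|$. Markov's inequality yields
$$\limsup_{m\to\infty}\ \mathbb P\big(|\mathcal S^1\setminus\mathcal S^2|>2\sqrt\varepsilon\,r_m\big)\le\sqrt\varepsilon .$$
Since $\varepsilon$ is arbitrary, $|\mathcal S^2|/(1\vee|\mathcal S^1|)\to1$ in probability. The coin toss therefore succeeds with probability tending to one, in which case $\widehat{\mathcal S}=\mathcal S^2$. ∎
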